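# Unperturbed at every vertex: entrywise spectral analysis on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** General entrywise perturbation bounds for random graphs require an expected matrix of low rank, or an eigengap larger than the noise. Graphs with local structure have neither. We show that for graph Laplacians neither is needed. Let the edge weights of an arbitrary graph be perturbed independently, at the strength at which matrix concentration preserves the Laplacian quadratic form up to a factor $1\pm O(\epsilon)$. We prove that the solution of any fixed Dirichlet problem with bounded data then moves by $O(\epsilon)$ at every vertex, which is optimal. We also prove a Davis–Kahan theorem in the $\infty$-norm: an eigenvector moves by at most $\epsilon$ times a relative condition number of the unperturbed graph, up to the square root of a logarithm. As an application, sampling by effective resistances preserves harmonic functions, personalized PageRank, hitting times and eigenvectors vertex by vertex.

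## 1 Introduction

Spectral clustering, Laplacian eigenmaps, label propagation and PageRank each compute a function on the vertices of a graph, and then make a decision at each vertex from its value. The graph at hand is often a random sample from a denser one. The question is then whether the function computed from the sample is right at *every* vertex.

Let $G$ be a connected graph on $[n]$, $n\ge2$, with edge weights $w_e>0$ and no loops. Write $W$ for its weight matrix, $D=\operatorname{diag}(d_x)$ for its degrees, $L=D-W$, and $\Delta=D^{-1}L$. The effective resistance $R_{xy}$ is the least constant with $(h_x-h_y)^2\le R_{xy}\,h^\top Lh$ for all $h$. Let $\mathrm{vol}=\sum_x d_x$ and $\pi_x=d_x/\mathrm{vol}$. Let $N=\mathrm{vol}\cdot\max R_{xy}$ be the largest commute time. Since $R_{xy}\ge 1/d_x$, we have $N\ge1/\min_x\pi_x\ge n$. For unweighted graphs $N\le n^3$.

**Definition 1.** A *$\tau$-perturbation* of $G$ is a family of independent weights $\tilde w_e$ with $\mathbb E\tilde w_e=w_e$, each taking values in a fixed interval $[a_e,a_e+\tau/R_e]$ with $a_e\ge0$. Throughout, $\epsilon=\sqrt{\tau\log N}$.

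For example, a random graph with independent edges of probabilities $w_e$ is a $\tau$-perturbation with $\tau=\max_eR_e$. Tildes denote perturbed objects. The classical theory controls the relative error
$$S=\sup_{h\text{ nonconstant}}\frac{|h^\top(\tilde L-L)h|}{h^\top Lh}.$$

**Theorem 1** (Spectral approximation [18, 19]). *For $0<\delta\le1$, $\ \mathbb P(S>\delta)\le2n\,e^{-\delta^2/4\tau}$.*

This is the matrix Bernstein inequality: after conjugation by $L^{+/2}$, each edge contributes a term of norm at most $\tau$, and the total variance is at most $\tau$. So $S=O(\epsilon)$ with high probability, and relative perturbation theory applies.

**Theorem 2** (Relative Davis–Kahan; cf. [9, 14]). *Let $\Delta u=\lambda u$ with $\lambda>0$, and let $\gamma$ be the distance from $\lambda$ to the rest of the spectrum. If $S\lambda/\gamma$ is small, the corresponding invariant subspace of $\tilde\Delta$ contains a vector $\tilde u$ with $\|\tilde u-u\|_{L^2(\pi)}\le CS(\lambda/\gamma)\|u\|_{L^2(\pi)}$.*

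These results hold on every graph, but they bound averages. Indeed, $S$ can be $O(n^{-1/2})$ while a bounded harmonic function changes by $1$ at some vertex (Appendix D). Eldridge, Belkin and Wang [11] showed that random noise disturbs individual eigenvector entries far less than norm bounds suggest. They named Laplacians as a motivating case and sought a theory for matrices of full rank. Their bound, however, contains a sum over the whole spectrum and needs a gap that exceeds the norm of the noise.

We give such a theory for Laplacians. In Section 3 we prove:

**“Theorem” 1.** *On every graph, a fixed bounded harmonic function moves by $O(\epsilon)$ at every vertex.*

In Section 4 we prove:

**“Theorem” 2.** *On every graph, $\|\tilde u-u\|_\infty\lesssim\epsilon\,\kappa\sqrt J\,\|u\|_\infty$.*

Here $\kappa$ is the $\infty$-norm counterpart of $\lambda/\gamma$, and $J\le1+\log_2N$ counts the scales of vertex capacity. Both depend only on $G$, and $J=1$ on vertex-transitive graphs. The first bound is optimal. In the second, $\kappa$ cannot be replaced by $\lambda/\gamma$. We do not know whether the factor $\sqrt J$ is needed.

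The main new tool is the *capacity norm*. For a sparse sample, $\tilde\Delta-\Delta$ is not small as an operator on $\ell_\infty$, so the perturbed graph does not inherit the condition number of $G$. We replace that condition number by a Hilbert norm of the rows of the resolvent. This norm controls the fluctuation of each entry of a solution. It is also itself an entry of a solution, for a fixed vector-valued right-hand side. The estimate therefore closes on itself.

**Related work.** Since [11], entrywise bounds have been sharpened by leave-one-out arguments [1, 13], including for Laplacians of blockmodels at logarithmic degree [10, 13]. Damle and Sun [8] give deterministic bounds in terms of a rowwise separation, which is a precursor of our $\kappa$. These results need an eigengap above the noise. The bounds of [4, 15] concern signals of low rank. Pointwise and regularity estimates for local graphs are known on lattices and manifolds [2, 3, 7, 12], where they rest on Euclidean geometry. To our knowledge, no earlier entrywise bound covers arbitrary graphs at the noise level of Theorem 1.

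Several of our ingredients have a history. Bounding the influence of an edge by the gradient of a Green's function, together with Caccioppoli's inequality, is the method of Naddaf–Spencer and Gloria–Otto in stochastic homogenization [12]. Decomposition by capacity and the multiplier norm follow ideas of Maz'ya [16]. Logarithmic bounds on electrical flows in arbitrary graphs, akin to our Lemma 5, appear in [17].

**Conventions and notations.** $C$ and $c$ are positive absolute constants that may change from line to line. The constant $c$ in a hypothesis is chosen last. We write $\xi_e=\tilde w_e-w_e$ and $P=D^{-1}W$. A *configuration* is any weight vector in the product of the intervals of Definition 1; $w$ is one. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Eigenvalues are listed in increasing order.

## 2 Application: sparsifiers and sparse random graphs

We first state our results in two concrete settings. The first is the sampling scheme of Spielman and Srivastava [18], with independent edges.

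**Setting 1** (Sparsification). Let $G$ be arbitrary and $0<\epsilon\le c$. Keep each edge independently with probability $p_e=\min\{1,\epsilon^{-2}w_eR_e\log N\}$, and give it weight $w_e/p_e$.

This is a $\tau$-perturbation with $\tau=\epsilon^2/\log N$. Since $\sum_ew_eR_e=n-1$, it has at most $\epsilon^{-2}n\log N$ edges in expectation.

**Theorem 3.** *In Setting 1, each of the following holds with probability at least $1-N^{-9}$.*

1. *Fix a nonempty vertex set with values in $[-1,1]$ on it. The harmonic extension of these values changes by at most $C\epsilon$ at every vertex.*
2. *Fix a vertex set and a restart probability. The personalized PageRank of the set changes by at most $C\epsilon$ for every source.*
3. *The expected hitting times satisfy $|\tilde H(x,y)-H(x,y)|\le C\epsilon\max_{x'}H(x',y)$ for all $x,y$.*
4. *Let $0<\lambda\le\frac12$ be a simple eigenvalue with eigenvector $u$ and gap $\gamma$. Put $\beta^2=\max_xP^{2\lceil1/\lambda\rceil}(x,x)/\pi_x$ and $\delta=\epsilon\beta(\lambda/\gamma)\sqrt{\log N}$. If $\delta\le c$, the corresponding eigenvector of $\tilde\Delta$, suitably scaled, satisfies $\|\tilde u-u\|_\infty\le C\delta\|u\|_\infty$.*

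In part 4, $\beta=O(1)$ whenever the walk mixes in $L^2(\pi)$ within $1/\lambda$ steps. The second setting shows how far the eigengap may fall below the noise.

**Setting 2** (Ring model). Let $100\le\ell\le n/100$. Join each pair of vertices of $\mathbb Z_n$ at circular distance at most $\ell$ independently with probability $p$. The expected degree is $k=2p\ell$.

**Theorem 4.** *In Setting 2 let $k\ge C\log n$. With probability at least $1-2n^{-10}$, the span of the second and third eigenvectors of $\tilde\Delta$ contains vectors within $C\sqrt{\log n/k}$ of $\cos(2\pi x/n)$ and of $\sin(2\pi x/n)$ at every vertex $x$.*

So once $k/\log n\to\infty$, the Laplacian eigenmap locates every vertex on the circle, up to a linear map. Here the eigengap has order $(\ell/n)^2$, while for $p\le\frac12$ the normalized noise has norm at least $ck^{-1/2}$. Any bound that needs the gap to exceed the noise requires $k\gtrsim(n/\ell)^4$, which is impossible when $\ell\ll n^{4/5}$.

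Theorems 3 and 4 are proved in Examples 1 and 2 below.

## 3 Harmonic function perturbation

Fix $s\ge0$ and $B\subset[n]$, with $s>0$ or $B\neq\emptyset$. Given $f:[n]\to[-1,1]$, let $v$ solve
$$(\Delta+s)v=sf\ \text{ off }B,\qquad v=f\ \text{ on }B. \tag{1}$$
Let $\tilde v$ solve the same problem for $\tilde\Delta$. By the maximum principle, both are bounded by $1$ when the graphs are connected.

For $i\notin B$, the *Green's function* $g_i$ vanishes on $B$ and solves $(L+sD)g_i=\mathbf 1_i$ off $B$. Put $\nu_x=sd_x+\sum_{y\in B}w_{xy}$. We use the standard facts
$$0\le g_i(x)=g_x(i)\le g_x(x)\quad(x\notin B),\qquad\sum_x\nu_xg_i(x)=1. \tag{2}$$

For intuition, take $s=0$. To first order, $\tilde v_i-v_i$ is $-\sum_{e=\{x,y\}}\xi_e(g_i(x)-g_i(y))(v_x-v_y)$. We have $\mathbb E\xi_e^2\le\tau w_e/R_e$, and the difference $|g_i(x)-g_i(y)|$ is at most both $R_e$ and $g_i(x)+g_i(y)$. The variance is therefore at most $\tau$ times the following sum, which is bounded on every graph.

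**Lemma 1.** $\displaystyle\sum_{e=\{x,y\}}w_e\big(g_i(x)+g_i(y)\big)\big((v_x-v_y)^2+s\big)\le6$.

*Proof.* The terms with $s$ add up to $\sum_xsd_xg_i(x)\le1$. The others add up to
$$\sum_xg_i(x)\sum_yw_{xy}(v_x-v_y)^2=2\sum_xg_i(x)v_x(Lv)_x-(Lg_i)^\top v^2 .$$
Off $B$ we have $|(Lv)_x|\le2sd_x$, so the first term on the right is at most $4$. The vector $Lg_i$ has sum zero and is at most $\mathbf 1_i$, so its negative part has mass at most $1$. Hence the second term is at most $1$. ∎

The full nonlinear problem obeys the same bound, with a smaller bias term. The proof is in Appendix B.

**Theorem 5** (Harmonic function perturbation). *Let $G$ be arbitrary, let $\tilde w$ be a $\tau$-perturbation with $\epsilon\le c$, and fix $s,B,f$. For $0<\delta\le1$, with probability at least $1-4n\,e^{-c\delta^2/\tau}$, the perturbed graph is connected and*
$$\|\tilde v-v\|_\infty\le\delta+C\epsilon^2 .$$
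*In particular, $\|\tilde v-v\|_\infty\le C\epsilon$ with probability at least $1-N^{-10}$.*

**Example 1** (Proof of Theorem 3, parts 1–3). Part 1 is the case $s=0$. For part 2 take $B=\emptyset$, let $f$ be the indicator of the set, and let $s/(1+s)$ be the restart probability.

For part 3 fix $y$, and let $h=H(\cdot,y)$ and $M=\|h\|_\infty$. Then $h$ solves (1) with $B=\{y\}$, $s=1/M$, $f_y=0$, and $f=h+M$ elsewhere. After scaling, Theorem 5 gives $\|\tilde v-h\|_\infty\le C\epsilon M$. Off $y$ we have $\tilde\Delta\tilde v=1+(h-\tilde v)/M=1+O(\epsilon)$ and $\tilde\Delta\tilde h=1$. The maximum principle gives $(1-C\epsilon)\tilde h\le\tilde v\le(1+C\epsilon)\tilde h$. A union bound over $y$ finishes the proof. ∎

## 4 Eigenvector perturbation

Eigenvectors are governed by $(\Delta-z)^{-1}$ for $z$ near the spectrum, where there is no maximum principle. Two quantities of the unperturbed graph take its place. For complex $z$ outside the spectrum, let
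$$\kappa(z)=|z|\,\|(\Delta-z)^{-1}\|_\infty\ \ge\ \frac{|z|}{\operatorname{dist}(z,\operatorname{spec}\Delta)}\ \ge\ 1 .$$
For $s>0$, define the *capacity* of a vertex and the number of capacity scales by
$$\operatorname{cap}(x)=\min\{h^\top(L+sD)h:\ h_x=1\},\qquad J(s)=1+\log_2\frac{\max_x\operatorname{cap}(x)}{\min_x\operatorname{cap}(x)} .$$
Since $sd_x\le\operatorname{cap}(x)\le s\,\mathrm{vol}$, we always have $J(s)\le1+\log_2N$.

**Theorem 6** (Eigenvector perturbation). *Let $G$ be arbitrary and let $\tilde w$ be a $\tau$-perturbation. Fix a real $u$ with $\Delta u=\lambda u$, and $0<r\le\lambda/2$ such that $\lambda\pm r$ are not eigenvalues. Put $\kappa=\max_{|z-\lambda|=r}\kappa(z)$ and $J=J(\lambda)$, and suppose that $\epsilon\kappa\sqrt J\le c$.*

*With probability at least $1-N^{-10}$, the eigenvalues of $\Delta$ and of $\tilde\Delta$ in $(\lambda-r,\lambda+r)$ have the same indices, and the span of the corresponding eigenvectors of $\tilde\Delta$ contains a vector $\tilde u$ with*
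$$\|\tilde u-u\|_\infty\le C\epsilon\,\kappa\sqrt J\,\|u\|_\infty .$$

If the interval contains just one simple eigenvalue, then $\tilde u$ is the perturbed eigenvector. The proof also gives $\|\tilde u-u\|_{L^2(\pi)}\le C\epsilon\kappa\|u\|_{L^2(\pi)}$, so normalizing in $L^2(\pi)$ affects only the constant. Theorem 6 follows by contour integration from the next result. Both are proved in Appendix C.

**Theorem 7** (Resolvent perturbation). *Fix $z\notin\operatorname{spec}\Delta$ and $f\in\mathbb C^n$. Put $\kappa=\kappa(z)$ and $J=J(|z|)$, and suppose that $\epsilon\kappa\sqrt J\le c$. Let $v=(L-zD)^{-1}Df$. With probability at least $1-N^{-12}$, the vector $\tilde v=(\tilde L-z\tilde D)^{-1}Df$ exists and*
$$\|\tilde v-v\|_\infty\le C\epsilon\,\kappa\sqrt J\,\big(\|v\|_\infty+\|f\|_\infty/|z|\big).$$

**The capacity norm.** Put $s=|z|$. Call $t$ a *level* if $t=2^j\min\operatorname{cap}\le\max\operatorname{cap}$ for an integer $j\ge0$. There are at most $J$ levels. With $V_t=\{x:\operatorname{cap}(x)\ge t\}$, define
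$$\|h\|_*^2=\sum_{\text{levels }t}t\,\mathcal E_t(h),\qquad\mathcal E_t(h)=\min\{\hat h^*(L+sD)\hat h:\ \hat h=h\text{ on }V_t\}. \tag{3}$$
Each $\mathcal E_t$ is a Schur complement, so $\|h\|_*^2=h^*Qh$ for a fixed real positive semidefinite matrix $Q$.

Let $\tilde G_i$ be row $i$ of $(\tilde L-z\tilde D)^{-1}$. The fluctuation of $\tilde v_i$ will be controlled by $\sqrt\tau\,\|\tilde G_i\|_*$. But $\|\tilde G_i\|_*$ is the Euclidean length of row $i$ of $(\tilde L-z\tilde D)^{-1}Q^{1/2}$, which solves the same equation with a non-random right-hand side. Appending the columns of $Q^{1/2}$ to $Df$ thus gives a problem whose solution controls its own fluctuations.

**Bounding the condition number.** The next lemma reduces $\kappa$ to the ordinary gap and a return probability.

**Lemma 2.** *For $m\ge1$ let $\beta_m^2=\max_xP^{2m}(x,x)/\pi_x$. Then*
$$\|(\Delta-z)^{-1}\|_\infty\le\max\{1,|1-z|^{-m}\}\Big(m+\frac{\beta_m}{\operatorname{dist}(z,\operatorname{spec}\Delta)}\Big).$$
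*If $0<\lambda\le\frac12$ has gap $\gamma$, then $r=\gamma/2$ and $m=\lceil1/\lambda\rceil$ give $\kappa\le C\beta_m\lambda/\gamma$ in Theorem 6.*

*Proof.* With $\mu=1-z$, use the truncated Neumann series
$$(\mu-P)^{-1}=\sum_{j<m}\mu^{-j-1}P^j+\mu^{-m}P^m(\mu-P)^{-1}.$$
The matrix $P$ is stochastic and self-adjoint on $L^2(\pi)$, and $P^m$ maps $L^2(\pi)$ to $\ell_\infty$ with norm $\beta_m\ge1$. This gives the first claim. For the second, $\gamma\le\lambda$ because $0$ is an eigenvalue. So on the circle $|z|\le3\lambda/2$ and $|1-z|^{-m}\le C$. ∎

**Example 2** (Proof of Theorem 3, part 4, and of Theorem 4). Part 4 follows from Theorem 6, Lemma 2 and $J\le C\log N$.

In the ring model every edge lies in a clique of $\ell+1$ vertices, so $R_e\le4/k$. Hence we may take $\tau=4/k$, and $N\le4n^2$. By symmetry $J=1$. The eigenvalues of $P$ are $\phi_j=\ell^{-1}\sum_{a=1}^\ell\cos(2\pi ja/n)$ for $-n/2<j\le n/2$. Let $\lambda=1-\phi_1$, so that $\lambda\le2\pi^2(\ell/n)^2$.

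For $|j|\le n/2\ell$, the inequalities $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ give $\phi_j\le1-0.4j^2\lambda$. Also $\phi_j\ge-0.6$, since the terms with $a\le\ell/2$ are nonnegative. For larger $|j|$, the formula for the Dirichlet kernel gives $|\phi_j|\le\frac1{2\ell}\big(\frac n{2|j|}+1\big)\le0.6$.

Thus $\lambda$ is the second and third eigenvalue, with $\gamma\ge0.6\lambda$. Since $\sum_j\phi_j^2=n/2\ell$, for $m=\lceil1/\lambda\rceil$ we have
$$\beta_m^2=\sum_j\phi_j^{2m}\le\sum_{j\in\mathbb Z}e^{-0.8j^2}+0.6^{2m-2}\frac n{2\ell}\le C .$$
So $\kappa\le C$. Apply Theorem 6 to the cosine and to the sine. ∎

## References

[1] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. arXiv:1709.09565.

[2] S. Armstrong, P. Dario. Elliptic regularity and quantitative homogenization on percolation clusters. arXiv:1609.09431.

[3] S. Armstrong, R. Venkatraman. Quantitative homogenization and large-scale regularity of Poisson point clouds. arXiv:2309.12900.

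[4] A. Bhardwaj, V. Vu. Matrix perturbation: Davis–Kahan in the infinity norm. *SODA*, 2024.

[5] S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.* 31, 2003.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[7] J. Calder, N. García Trillos, M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.* 54, 2022.

[8] A. Damle, Y. Sun. Uniform bounds for invariant subspace perturbations. arXiv:1905.07865.

[9] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7, 1970.

[10] S. Deng, S. Ling, T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780.

[11] J. Eldridge, M. Belkin, Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. arXiv, June 2017.

[12] A. Gloria, F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* 39, 2011.

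[13] L. Lei. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798.

[14] R.-C. Li. Relative perturbation theory II: eigenspace and singular subspace variations. *SIAM J. Matrix Anal. Appl.* 20, 1998.

[15] F. Liu, K. Wang, W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

[16] V. Maz'ya, T. Shaposhnikova. *Theory of Sobolev Multipliers*. Springer, 2009.

[17] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018.

[18] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. arXiv:0803.0929.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## A Energy estimates and concentration

### A.1 Deterministic estimates

Fix $s$ and $B$ as in Section 3. For $e=\{x,y\}$ and complex $h$, define
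$$|h|_e^2=|h_x-h_y|^2+s|h_x|^2+s|h_y|^2,\qquad\mathcal E(h)=\sum_ew_e|h|_e^2=h^*(L+sD)h .$$
Write $\mathcal E(\cdot,\cdot)$ for the bilinear form. Testing $S$ on $\mathbf 1_x$ gives $|\tilde d_x-d_x|\le Sd_x$. Together with $R_e\ge1/d_x$ for $x\in e$, this yields
$$|h|_e^2\le R_e\,\mathcal E(h),\qquad(1-S)\mathcal E\le\tilde{\mathcal E}\le(1+S)\mathcal E . \tag{4}$$
The identity $\chi_x(v_x-v_y)=(\chi v)_x-(\chi v)_y-v_y(\chi_x-\chi_y)$ gives the product rule
$$|\chi_x|\,|v|_e\le|\chi v|_e+3\|v\|_\infty|\chi|_e\qquad(x\in e). \tag{5}$$

**Lemma 3.** *Let $g=g_i$.*

(a) *For $0\le a<b$, the function $h=\min\{(g-a)_+,\,b-a\}$ has $\mathcal E(h)\le b-a$.*

(b) *For $x\ne y$, $|g(x)-g(y)|\le R_{xy}$ and $sg(x)\le R_{xy}$. Hence $|g|_e^2\le2R_e(g(x)+g(y))$.*

(c) $\mathcal E(\sqrt g)\le2\log N$.

*Proof.* (a) We have $(h_x-h_y)^2\le(h_x-h_y)(g(x)-g(y))$ and $h^2\le hg$. So $\mathcal E(h)\le\mathcal E(h,g)=h_i\le b-a$.

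(b) If $a=g(y)<g(x)=b$, then (a) gives $(b-a)^2\le R_{xy}(b-a)$. By (2), $sg(x)\le1/d_x\le R_{xy}$.

(c) Let $U$ be the component of $i$ in the complement of $B$. Then $g$ is positive on $U$ and zero elsewhere. By (2),
$$\mathcal E(\sqrt g)=1+\sum_{e\subset U}w_e\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2 .$$
Now $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\log(a/b)$. Summation by parts, (2) and Jensen's inequality give
$$\sum_{e\subset U}w_e(g(x)-g(y))\log\frac{g(x)}{g(y)}=\sum_{x\in U}\nu_xg(x)\log\frac{g(i)}{g(x)}\le\log\Big(g(i)\sum_{x\in U}\nu_x\Big).$$
Here $g(i)\,s\,\mathrm{vol}\le\mathrm{vol}/d_i\le N$. If $B\ne\emptyset$, then (b) also gives $g(i)\,\mathrm{vol}\le N$. So $\mathcal E(\sqrt g)\le1+\frac14\log2N\le2\log N$. ∎

A configuration with $S\le\frac12$ is connected and has $\tilde R_{xy}\le2R_{xy}$. Its Green's functions therefore satisfy (b) with $2R_{xy}$ in place of $R_{xy}$.

The *multiplier norm* $[v]$ is the least $M\ge\|v\|_\infty$ such that $\mathcal E(\chi v)\le M^2\mathcal E(\chi)$ for all real $\chi$ vanishing on $B$. Call a vector $\zeta$ *$a$-bounded* if $|\zeta^\top(h_1h_2)|\le a\sqrt{\mathcal E(h_1)\mathcal E(h_2)}$ for all real $h_1,h_2$ vanishing on $B$. By Cauchy–Schwarz, this holds if $|\zeta_x|\le a\,sd_x$ for all $x$.

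**Lemma 4.** *Let $S\le\frac12$ and $(\tilde L+s\tilde D)v=\zeta$ off $B$, where $\zeta$ is $a$-bounded. Then $[v]\le C(\|v\|_\infty+a)$.*

*Proof.* Separating real and imaginary parts, we may take $v$ real. Expanding edge by edge,
$$\tilde{\mathcal E}(\chi v)=\tilde{\mathcal E}(v,\chi^2v)+\sum_e\tilde w_ev_xv_y(\chi_x-\chi_y)^2 .$$
The first term on the right is $\zeta^\top(\chi\cdot\chi v)$. By (4), $\frac12\mathcal E(\chi v)\le a\sqrt{\mathcal E(\chi)\mathcal E(\chi v)}+\frac32\|v\|_\infty^2\mathcal E(\chi)$, and the claim follows. ∎

**Lemma 5.** *Let $S\le\frac12$. For every $v$, the unperturbed Green's function satisfies $\sum_e\tilde w_e|g_i|_e|v|_e\le C[v]\log N$.*

*Proof.* Let $\chi=\sqrt{g_i}$. Then $|g_i|_e\le2|\chi|_e\max_{x\in e}\chi_x$. By (5),
$$|g_i|_e|v|_e\le2|\chi|_e\big(|\chi v|_e+3\|v\|_\infty|\chi|_e\big).$$
By Cauchy–Schwarz and (4), the sum is at most $C[v]\,\mathcal E(\chi)$. Apply Lemma 3(c). ∎

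### A.2 Concentration inequalities

Let $Z$ be a bounded function of the configuration. Write $Z^e$ for its value when $\tilde w_e$ is lowered to $a_e$. Write $Z'_e$ for its value when $\tilde w_e$ is replaced by an independent copy $\tilde w'_e$, and $\mathbb E'$ for the expectation over that copy. We use three published inequalities.

- **(I)** [6, Theorem 6.6] For real $\theta$, with $\varphi(x)=e^x-x-1$ and $\operatorname{Ent}Y=\mathbb EY\log Y-\mathbb EY\log\mathbb EY$,
$$\operatorname{Ent}(e^{\theta Z})\le\sum_e\mathbb E\big[e^{\theta Z}\varphi(-\theta(Z-Z^e))\big].$$
- **(II)** [5, Corollary 3] If $\mathcal V(Z):=\sum_e\mathbb E'(Z-Z'_e)_+^2\le b$ always, then $\mathbb P(Z>\mathbb EZ+\delta)\le e^{-\delta^2/4b}$ for $\delta>0$.
- **(III)** (Efron–Stein, [6, Theorem 3.1]) $\operatorname{Var}Z\le\frac12\sum_e\mathbb E(Z-Z'_e)^2$. Summing over coordinates extends this to vectors.

Put $X_e=\tilde w_e-a_e$. Then
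$$0\le X_e\le\min\{\tilde w_e,\tau/R_e\},\qquad|\xi_e|\le\tau/R_e,\qquad\mathbb E'(\tilde w_e-\tilde w'_e)^2\le\tau(w_e+\tilde w_e)/R_e . \tag{6}$$
The last bound follows from $(X_e-X'_e)^2\le X_e^2+X_e'^2$. Also, changing one weight within its interval changes $S$ by at most $\tau$.

## B Harmonic function perturbation proofs

We prove Theorem 5. Fix $i\notin B$ and put
$$Z=(\tilde v_i-v_i)\mathbf 1\{S\le\tfrac12\},\qquad\Omega=\{S\le\tfrac14\}.$$
Then $|Z|\le2$ and $\mathbb P(\Omega^c)\le2ne^{-1/64\tau}$. On $\Omega$, we still have $S\le\frac12$ after one edge is changed. For $e=\{x,y\}$ let
$$q_e(h,v)=(h_x-h_y)(v_x-v_y)+sh_x(v_x-f_x)+sh_y(v_y-f_y),\qquad\rho_e(v)=|v|_e+\sqrt{2s}.$$
Then $|q_e(h,v)|\le|h|_e\,\rho_e(v)$. If $h$ is a Green's function of a configuration with $S\le\frac12$, and $\|v\|_\infty\le1$, then Lemma 3(b) gives $|q_e(h,v)|\le12R_e$.

Equation (1) says that $\sum_ew_eq_e(h,v)=0$ for all $h$ vanishing on $B$. So for such $h$, the solutions $v',v''$ for two connected configurations $w',w''$ satisfy
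$$\mathcal E'(h,v''-v')=\sum_e(w'_e-w''_e)\,q_e(h,v''). \tag{7}$$

**One edge.** Work on $\Omega$. Apply (7) with $w'$ the lowered configuration, $w''=\tilde w$ and $h=\tilde v-\tilde v^e$. By (4), $|h|_e^2\le2R_eX_e|h|_e\,\rho_e(\tilde v)$. Therefore
$$|\tilde v-\tilde v^e|_e\le2R_eX_e\,\rho_e(\tilde v),\qquad\rho_e(\tilde v^e)\le2\rho_e(\tilde v). \tag{8}$$
Exchanging the two configurations and taking $h=\tilde g_i$ gives $Z^e-Z=X_e\,q_e(\tilde g_i,\tilde v^e)$. Thus $|Z-Z^e|\le12\tau$. By (6), (8) and Lemma 3(b),
$$\sum_e(Z-Z^e)^2\le C\tau\sum_e\tilde w_e\big(\tilde g_i(x)+\tilde g_i(y)\big)\big((\tilde v_x-\tilde v_y)^2+s\big)\le C\tau .$$
The last step is Lemma 1, applied in the perturbed graph.

**Fluctuation.** Let $|\theta|\le1/(1024\tau)$, and use (I) with $\varphi(x)\le x^2e^{|x|}/2$. The event $\Omega$ contributes at most $C\tau\theta^2\,\mathbb Ee^{\theta Z}$. Since $|Z|\le2$, its complement contributes at most
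$$8n^2\theta^2e^{8|\theta|}\,\mathbb P(\Omega^c)\,\mathbb Ee^{\theta Z}\le16n^3e^{-1/128\tau}\theta^2\,\mathbb Ee^{\theta Z}\le C\tau\theta^2\,\mathbb Ee^{\theta Z},$$
because $\tau\log n$ is small. The derivative of $\theta^{-1}\log\mathbb Ee^{\theta Z}$ is $\operatorname{Ent}(e^{\theta Z})/(\theta^2\mathbb Ee^{\theta Z})$. Integrating gives $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le C\tau\theta^2$. With $\theta=\pm c\delta/\tau$, we obtain
$$\mathbb P(|Z-\mathbb EZ|>\delta)\le2e^{-c\delta^2/\tau}\qquad(0<\delta\le1).$$

**Bias.** Apply (7) with $w'=w$, $w''=\tilde w$ and $h=g_i$. This gives $Z=-\sum_e\xi_eY_e$, where $Y_e=q_e(g_i,\tilde v)\mathbf 1\{S\le\frac12\}$. Since $Y_e^e$ is independent of $\xi_e$,
$$|\mathbb EZ|\le\mathbb E\sum_e|\xi_e|\,|Y_e-Y_e^e| .$$
On $\Omega$, (6) and (8) bound the sum by $2\tau\sum_e\tilde w_e|g_i|_e\,\rho_e(\tilde v)$. Lemma 4 with $\zeta=s\tilde Df$ gives $[\tilde v]\le C$. Lemma 5, applied to $\tilde v$ and to the constant function $1$, then bounds the sum by $C\tau\log N$. Off $\Omega$, each term is at most $24\tau$, and $n^2\mathbb P(\Omega^c)\le1$. Hence $|\mathbb EZ|\le C\epsilon^2$.

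A union bound over $i$, together with Theorem 1 for the event $S>\frac12$, completes the proof. ∎

## C Eigenvector perturbation proofs

### C.1 The resolvent and the capacity norm

Fix $z$ as in Theorem 7, and take $s=|z|$ and $B=\emptyset$. Then $\operatorname{cap}(x)=1/g_x(x)$. Put
$$K=3\kappa\sqrt J,\qquad\sigma=K\sqrt\tau,\qquad\operatorname{cap}(e)=\min_{x\in e}\operatorname{cap}(x).$$
By hypothesis, $\sigma\sqrt{\log N}$ is smaller than any absolute constant we require. Write $A=L-zD=\sum_ew_eA_e$, where
$$h^\top A_ev=(h_x-h_y)(v_x-v_y)-z(h_xv_x+h_yv_y),\qquad|h^\top A_ev|\le|h|_e|v|_e .$$

**Lemma 6.** *For all $h,v$ we have $|h^\top(\tilde A-A)v|\le S\sqrt{\mathcal E(h)\mathcal E(v)}$. If $S\le1/(6\kappa)$, then $\tilde A$ is invertible. If moreover $|h^\top\zeta|\le a\sqrt{\mathcal E(h)}$ for all $h$, then $\sqrt{\mathcal E(\tilde A^{-1}\zeta)}\le6\kappa a$.*

*Proof.* The first claim follows from $\pm(\tilde L-L)\preceq SL$, $\ \pm(\tilde D-D)\preceq SD$ and Cauchy–Schwarz. The matrix $(L+sD)^{-1/2}A(L+sD)^{-1/2}$ is normal, with eigenvalues $(\lambda_j-z)/(\lambda_j+s)$. These have modulus at least $1/(3\kappa)$, because $\lambda_j+s\le|\lambda_j-z|+2s\le3\kappa|\lambda_j-z|$. Replacing $A$ by $\tilde A$ changes this matrix by at most $S$ in operator norm. Its least singular value therefore stays at least $1/(6\kappa)$. ∎

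**Lemma 7.** *The norm (3) and the multiplier norm have the following properties.*

(a) *$\operatorname{cap}(e)|h|_e^2\le2R_e\|h\|_*^2$. If $S\le\frac12$, then $\sum_e(w_e+\tilde w_e)\operatorname{cap}(e)|h|_e^2\le5\|h\|_*^2$.*

(b) $\|g_i\|_*\le\sqrt J$.

(c) *For real $h_1,h_2$, $\ \|h_1h_2\|_*\le2\sqrt{J\,\mathcal E(h_1)\mathcal E(h_2)}$.*

(d) $|v|_e\le4[v]\sqrt{\operatorname{cap}(e)R_e}$.

*Proof.* (a) Assign to $e$ the level $t$ with $t\le\operatorname{cap}(e)<2t$. Both ends of $e$ lie in $V_t$, so $|h|_e=|\hat h|_e$ for the minimizer $\hat h$ in (3). Apply (4) to $\hat h$. For the second claim, sum over the edges of each level and then over levels.

(b) On $V_t$ we have $g_i(x)\le g_x(x)\le1/t$. So $\mathcal E_t(g_i)\le\mathcal E(\min\{g_i,1/t\})\le1/t$, by Lemma 3(a).

(c) By the definition of capacity, $|h_j|\le b_j:=\sqrt{\mathcal E(h_j)/t}$ on $V_t$. Let $\hat h_j$ be $h_j$ clipped to $[-b_j,b_j]$. Then $\hat h_1\hat h_2=h_1h_2$ on $V_t$, and $|\hat h_1\hat h_2|_e\le b_1|h_2|_e+b_2|h_1|_e$ for every $e$. Hence $t\,\mathcal E_t(h_1h_2)\le4\mathcal E(h_1)\mathcal E(h_2)$.

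(d) Take $x\in e$ and a real $\chi$ with $\chi_x=1$ and $\mathcal E(\chi)=\operatorname{cap}(e)$. Apply (5) and then (4). ∎

Let $G_i=A^{-1}\mathbf 1_i$, which is also row $i$ of the symmetric matrix $A^{-1}$. We have $A^{-1}=T(L+sD)^{-1}$ with $T=I+(z+s)(\Delta-z)^{-1}$. Therefore
$$G_i=\sum_jT_{ij}\,g_j,\qquad\sum_j|T_{ij}|\le3\kappa,\qquad\|G_i\|_*\le K. \tag{9}$$

### C.2 Proof of Theorem 7

Scale $f\neq0$ so that $\|v\|_\infty+\|f\|_\infty/s=K$. Define the $n\times(n+1)$ matrices
$$\Phi=A^{-1}\big(Q^{1/2},\,Df\big),\qquad\tilde\Phi=\tilde A^{-1}\big(Q^{1/2},\,Df\big).$$
Their rows satisfy $\|\tilde\Phi_i\|_2^2=\|\tilde G_i\|_*^2+|\tilde v_i|^2$ and, by (9), $\|\Phi_i\|_2\le2K$. Put
$$U_0=24\kappa S,\qquad U_i=\|\tilde\Phi_i-\Phi_i\|_2/K\quad(i\in[n]),\qquad F=\max_{0\le i\le n}U_i ,$$
where $U_i=\infty$ for $i\in[n]$ if $\tilde A$ is singular. It suffices to show that $F\le C\sigma\sqrt{\log N}$ with probability at least $1-N^{-12}$. Call a configuration *regular* if $F\le3$.

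**Lemma 8.** *Consider a regular configuration. Let $\eta\in\mathbb C^{n+1}$ be a unit vector and $\psi=\tilde\Phi\eta$.*

(a) $[\psi]\le CK$.

(b) *Let primes denote a configuration that differs only at $e$, by an amount $\omega$. Then $|\psi'-\psi|_e\le6\kappa R_e|\omega|\,|\psi|_e$ and $|F'-F|\le1$.*

(c) *For $i\in[n]$, $\ \sum_e\mathbb E'\|\tilde\Phi_i-(\tilde\Phi_i)'_e\|_2^2\le CK^2\sigma^2$. For $0\le i\le n$, $\ \mathcal V(U_i)\le C\sigma^2$.*

*Proof.* Regularity gives $S\le1/(8\kappa)$ and $\|\tilde\Phi_i\|_2\le5K$. So $\|\psi\|_\infty\le5K$ and $\|\tilde G_i\|_*\le5K$.

(a) Write $\eta=(\hat\eta,\eta_{n+1})$. Then
$$(\tilde L+s\tilde D)\psi=Q^{1/2}\hat\eta+\eta_{n+1}Df+(z+s)\tilde D\psi .$$
The first term on the right is $2\sqrt J$-bounded, by Lemma 7(c). The other two are at most $CKsd_x$ in modulus at $x$. Apply Lemma 4.

(b) We have $|\omega|\le\tau/R_e$ and $S'\le S+\tau\le1/(6\kappa)$. Apply Lemma 6 and (4) to $\tilde A'(\psi'-\psi)=-\omega A_e\psi$. This gives the first claim, and hence $|\psi'|_e\le2|\psi|_e$. Next, $\tilde A(\psi'-\psi)=-\omega A_e\psi'$ gives $|\psi'_i-\psi_i|\le2|\omega|\,|\tilde G_i|_e|\psi|_e$. Use (a) and Lemma 7(d), and take the supremum over $\eta$:
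$$\|\tilde\Phi'_i-\tilde\Phi_i\|_2\le CK|\omega|\sqrt{\operatorname{cap}(e)R_e}\ |\tilde G_i|_e . \tag{10}$$
By Lemma 7(a), the right side is at most $C\tau K^2$. So every $U_i$, including $U_0$, changes by at most $C\tau K\le1$.

(c) Square (10), and use (6) and Lemma 7(a). The sum is at most $CK^2\tau\|\tilde G_i\|_*^2\le CK^2\sigma^2$. This also bounds $\mathcal V(U_i)$ for $i\ge1$.

For $i=0$, let $h$ attain $S$ with $h^\top Lh=1$. Then $(S-S'_e)_+\le|\tilde w_e-\tilde w'_e|(h_x-h_y)^2$ and $(h_x-h_y)^2\le R_e$. By (6), $\mathcal V(S)\le\tau\,h^\top(L+\tilde L)h\le3\tau$. ∎

**Concentration.** Define
$$Z_i=\min\{1,\max\{U_i,F-1\}\}\quad(0\le i\le n),\qquad Z=\max_iZ_i=\min\{1,F\}.$$
We claim that at every configuration
$$\mathcal V(Z_i)\le C\sigma^2,\qquad\mathcal V(Z)\le C\sigma^2. \tag{11}$$
At a regular configuration, a maximum decreases by no more than the term that attains it, so Lemma 8(c) applies. At any other configuration, changing one edge leaves $F>2$; otherwise Lemma 8(b), applied to the changed configuration, would be contradicted. All these functions then equal $1$ before and after the change. This proves (11).

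**Self-improvement.** We show that
$$\mathbb EZ\le\tfrac12\quad\Longrightarrow\quad\mathbb EZ\le C\sigma\sqrt{\log N}. \tag{12}$$
Assume the left side, and let $p=\mathbb P(F>1)$. By (II) and (11), $p\le e^{-c/\sigma^2}$. Since $\sigma^2\log N$ is small, $n^2p\le C\sigma^2$. Applying (II) to each $Z_i$ and integrating a union bound,
$$\mathbb EZ\le\max_i\mathbb EZ_i+C\sigma\sqrt{\log N},\qquad\mathbb EZ_i\le p+\mathbb E\big[U_i\mathbf 1\{F\le1\}\big].$$
For $i=0$, the last expectation is at most $C\kappa\sqrt{\tau\log N}$, by Theorem 1. For $i\ge1$ it is at most $\mathbb E\|\Psi\|_2$, where
$$\Psi=K^{-1}(\tilde\Phi_i-\Phi_i)\mathbf 1\{F\le2\},\qquad\|\Psi\|_2\le2 .$$
When $F\le1$, the indicator remains $1$ after any one edge is changed. So (III) and Lemma 8(c) give
$$\mathbb E\|\Psi-\mathbb E\Psi\|_2^2\le C\sigma^2+8n^2p\le C\sigma^2 .$$

It remains to bound $\mathbb E\Psi$. Fix a unit vector $\eta$ and put $\psi=\tilde\Phi\eta$. From $A(\tilde\Phi-\Phi)=-\sum_e\xi_eA_e\tilde\Phi$ we get
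$$K\Psi\eta=-\sum_e\xi_eY_e,\qquad Y_e=G_i^\top A_e\psi\ \mathbf 1\{F\le2\}.$$
As in Appendix B, $K|\mathbb E\Psi\eta|\le\mathbb E\sum_e|\xi_e||Y_e-Y_e^e|$.

When $F\le1$, Lemma 8(b) and (6) bound this sum by $6\kappa\tau\sum_e\tilde w_e|G_i|_e|\psi|_e$. By (9), Lemma 5 and Lemma 8(a), that is at most $C\kappa^2\tau K\log N$.

For $F>1$ we use a bound valid at every configuration. Lemma 7(a), (d), Lemma 8(a) and (9) give $|Y_e|\le CK^2R_e$. So this event contributes at most $Cn^2p\,\tau K^2$.

Taking the supremum over $\eta$ gives $\|\mathbb E\Psi\|_2\le C\sigma^2\log N$. This proves (12).

**Continuity.** For $0\le\theta\le1$, the weights $w+\theta\xi$ are again a $\tau$-perturbation, so (12) holds for them. The function $Z$ is continuous in the weights: on $\{U_0<2\}$ the matrix $\tilde A$ is invertible, and on $\{U_0>1\}$ we have $Z=1$. So $\mathbb EZ$ is continuous in $\theta$, and it vanishes at $\theta=0$. By (12) it never lies in $(\frac14,\frac12]$. Hence $\mathbb EZ\le C\sigma\sqrt{\log N}$ at $\theta=1$.

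By (II), with probability at least $1-N^{-12}$ we have $Z\le C\sigma\sqrt{\log N}<1$, and then $F=Z$. ∎

### C.3 Proof of Theorem 6

By Theorem 1, $S\le C\epsilon\le1/(6\kappa)$ with probability at least $1-N^{-11}$. Work on this event. By Lemma 6, no eigenvalue meets the circle $|z-\lambda|=r$ along the path $w+\theta\xi$. This proves the claim about indices.

On the circle, let $v_z=(L-zD)^{-1}Du=u/(\lambda-z)$ and $\tilde v_z=(\tilde L-z\tilde D)^{-1}Du$. Define
$$\tilde u=-\frac1{2\pi\mathrm i}\oint\tilde v_z\,dz .$$
This is the spectral projection of $\tilde D^{-1}Du$ onto the required span. The difference $\tilde u-u$ is the average over the circle of $h_z=(\lambda-z)(\tilde v_z-v_z)$.

On the circle, $s=|z|$ lies in $[\lambda/2,3\lambda/2]$. So $s\ge r$ and $J(s)\le J(\lambda)+1$. For each $z$, Theorem 7 gives
$$\|h_z\|_\infty\le C\epsilon\kappa\sqrt J\,\|u\|_\infty \tag{13}$$
with probability at least $1-N^{-12}$. By Fubini's theorem and Markov's inequality, with probability at least $1-N^{-11}$, the bound (13) fails on at most a fraction $1/N$ of the circle.

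For every $z$ on the circle, Lemma 6 applied to $\tilde A(\tilde v_z-v_z)=(A-\tilde A)v_z$ gives $\mathcal E(h_z)\le36\kappa^2S^2\mathcal E(u)$. Also $\mathcal E(u)\le3s\,u^\top Du$ and $\mathcal E(h)\ge s\,h^*Dh$. Hence
$$\|h_z\|_{L^2(\pi)}\le C\epsilon\kappa\|u\|_{L^2(\pi)},\qquad\|h_z\|_\infty\le C\epsilon\kappa\sqrt N\,\|u\|_\infty .$$
Averaging the first bound gives the $L^2(\pi)$ claim made after Theorem 6. Using the second wherever (13) fails, and averaging, proves the theorem. ∎

## D Regarding sharpness

**Spectral approximation is not enough.** Take the complete graph with unit weights and $n$ odd. Let $B$ consist of all vertices but $x$, and let $f=\pm1$ be balanced on $B$. Change $w_{xy}$ to $1+f_y$. For $h$ with mean zero, $h^\top Lh=n\|h\|_2^2$ and
$$|h^\top(\tilde L-L)h|=\Big|\sum_{y\in B}f_y(h_y^2-2h_xh_y)\Big|\le(1+\sqrt n)\|h\|_2^2 .$$
So $S\le2/\sqrt n$, yet the harmonic extension at $x$ moves from $0$ to $1$.

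**The rate in Theorem 5 is attained.** Take the Erdős–Rényi graph with $C\log n/n\le p\le\frac12$ and $4\mid n$, so that $\epsilon\asymp\sqrt{\log n/np}$. Let $B$ be half of the vertices, and let $f=\pm1$ be balanced on $B$. Then $v=0$ off $B$. For $x\notin B$, the equation for $\tilde v$ gives
$$\Big|\sum_{y\in B}\tilde w_{xy}f_y\Big|\le2\tilde d_x\|\tilde v-v\|_\infty .$$
The sums on the left are $n/2$ independent differences of binomial variables. With high probability the largest is at least $c\sqrt{np\log n}$, while all $\tilde d_x\le2np$. Hence $\|\tilde v-v\|_\infty\ge c\epsilon$.

**The condition number cannot be replaced by $\lambda/\gamma$.** Take the path $-2,-1,0,1,2$ with unit weights. Attach a second path $0=t_0,t_1,\dots,t_m$ with weights $b,b^2,\dots,b^m$, where $b$ is a small absolute constant. Then $\log N=O(m)$.

The matrix $D^{-1/2}WD^{-1/2}$ is within $O(\sqrt b)$ of that of the first path padded with zeros. So the second eigenvalue of $\Delta$ is $1-2^{-1/2}$, with $\lambda/\gamma=O(1)$. Its eigenvector is $u_x=\sin(\pi x/4)$ on the first path and zero on the second.

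Change the weight of $\{1,2\}$ by $\xi=\pm\tau/2$, where $\tau=m^{-10}$ and $m$ is large. Let $\tilde u$ be the new eigenvector, scaled so that $\tilde u_2=1$, and let $1-\mu$ be its eigenvalue. By the Davis–Kahan theorem, $\tilde u_{-2}=-1+o(1)$ and $\mu=2^{-1/2}+o(1)$. The eigenvalue equations on the two arms give
$$\tilde u_0=(2\mu^2-1)\,\tilde u_{-2}=2\mu^2-1-\xi(1-\mu^2).$$
Hence $|\tilde u_0|\ge c\tau$. On the second path,
$$\tilde u(t_{m-1})=\mu\,\tilde u(t_m),\qquad\tilde u(t_{j-1})=(1+b)\mu\,\tilde u(t_j)-b\,\tilde u(t_{j+1}).$$
Backward induction shows that $\tilde u(t_{j-1})/\tilde u(t_j)\in[0.6,0.8]$. So $|\tilde u(t_m)|\ge c\tau(5/4)^m\to\infty$, although $\epsilon\sqrt J\,\lambda/\gamma\to0$.
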